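# Primal Dual Policy Gradient Flows for Constrained Markov Decision Processes: No Penalty Ensures Global Convergence with Two Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy and Vázquez Abad control a constrained average cost Markov decision process (MDP) by simultaneous gradient updates of the policy and the multipliers of an augmented Lagrangian. A large penalty makes a regular, second order optimum locally attracting. We determine how far this can be made global for the unprojected ordinary differential equation (ODE) of their algorithm.

We construct a strictly feasible MDP with four states, at most two actions per state and two constraints. For every cost and every penalty, an open set of initial policies produces unbounded multipliers, and even the time averaged constraint violation has a positive upper limit. The example applies to spherical and softmax coordinates. A version exists for each polynomial separation of the two time scales.

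Two constraints are necessary for such an example. Consider an irreducible, strictly feasible MDP with at most two actions per state and one constraint, which no pure policy meets with equality. In spherical coordinates, every sufficiently large penalty gives convergence to the set of optimal policies from all fully randomized initial policies and all initial multipliers.

## 1 Introduction

This paper concerns the global behavior of single loop primal dual policy gradient algorithms.

**Constrained MDP.** There are finitely many states $i$ and actions $u$, with transition probabilities $P_{ij}(u)$. A stationary policy $\theta$ chooses $u$ in state $i$ with probability $\theta_{iu}$. Throughout, the MDP is *irreducible*: every stationary policy gives an irreducible chain. Its stationary law is $\pi(\theta)$. For a cost $c(i,u)\in\mathbb R$ and constraint functions $\beta(i,u)\in\mathbb R^L$, put

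$$C(\theta)=\sum_{i,u}\pi_i(\theta)\theta_{iu}\,c(i,u),\qquad B(\theta)=\sum_{i,u}\pi_i(\theta)\theta_{iu}\,\beta(i,u).$$

The problem is

$$C^*=\min\{C(\theta): B_l(\theta)\le0,\ l=1,\dots,L\}.\tag{1}$$

It is *strictly feasible* if some policy has $B_l<0$ for all $l$. In the variables $\pi_i\theta_{iu}$, problem (1) is a linear program [2].

**Objectives.** The algorithm of Krishnamurthy and Vázquez Abad [1] writes $\theta$ in spherical coordinates. It descends an augmented Lagrangian with penalty $\rho$ in the angles, and simultaneously ascends it in the multipliers $\lambda$. Their Lemma 1 and Theorem 1 give attraction to a Kuhn Tucker pair for large $\rho$, and boundedness of the multipliers is deduced from this. The underlying result [3] is local.

Because (1) is a linear program in disguise, one may hope that a large enough penalty gives global convergence. Failing that, one may hope for bounded multipliers, or for feasibility on time average. We show that the answer depends on the number of constraints.

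**Summary of main results.** Both results concern the ODE of the algorithm, with exact gradients and without projection onto a compact set.

***1. Divergence with two constraints (Theorem 1).*** On one four state MDP, all three hopes fail for every penalty, every cost and every constant ratio of the two step sizes. From an open set of initial policies, which depends on these choices,

$$\limsup_{t\to\infty}\frac{\lambda_1(t)}t\ge1,\qquad \limsup_{t\to\infty}\frac1t\int_0^tB_1(\theta(s))\,ds\ge1 .$$

The same happens from any prescribed interior starting point, such as the uniform policy with zero multipliers, when a particular cost is multiplied by a large constant. For each $r>0$ there is also an example, with an open set of divergent starts, in which the policy moves faster than the multipliers by a factor of order $t^r$.

***2. Global convergence with one constraint (Theorem 2).*** Let $L=1$, let the problem be strictly feasible, and suppose that no pure policy has $B=0$. There is a penalty threshold, independent of the starting point, above which every interior solution approaches the set of optimal policies. With at most two actions per state this applies to the ODE of [1] itself. With more actions it applies to the gradient flow for the round metric on the sphere.

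**Context. Oscillation versus divergence.** Primal dual iterates are known to oscillate around the optimum of a constrained MDP [9, 10]. Common remedies are to average the iterates, to damp them with a penalty, or to slow down the multipliers. Theorem 1 gives an instability that survives all three. It arises because a state learns at a speed proportional to its visit frequency. A preference acquired while the state is visited often may have to be unlearned while it is visited rarely. The multiplier grows during this delay, and the larger multiplier produces a stronger preference in the next cycle.

## 2 Problem Formulation and Discussion

This section states the ODE and compares our results with earlier work.

### 2.1 Policies and Advantages

A policy is *pure* if it is deterministic, and *interior* if all $\theta_{iu}>0$. For a one step cost $\varphi(i,u)$ with stationary average $\Phi(\theta)$, the advantage is

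$$A^\varphi_\theta(i,u)=\varphi(i,u)-\Phi(\theta)+\sum_jP_{ij}(u)h(j)-h(i).$$

Here $h$ solves the Poisson equation $\sum_u\theta_{iu}A_\theta^\varphi(i,u)=0$ for all $i$. The advantage is linear in $\varphi$ and smooth in $\theta$ on the closed set of policies. We use the standard performance difference formula [4] and its infinitesimal form:

$$\Phi(\tilde\theta)-\Phi(\theta)=\sum_{i,u}\pi_i(\tilde\theta)\tilde\theta_{iu}A^\varphi_\theta(i,u),\qquad d\Phi=\sum_{i,u}\pi_i(\theta)A^\varphi_\theta(i,u)\,d\theta_{iu}.\tag{2}$$

### 2.2 The Primal Dual ODE

For $\rho>0$ and $\lambda\ge0$, define

$$y=\max\{0,\lambda+\rho B(\theta)\},\qquad \mathcal L_\rho(\theta,\lambda)=C(\theta)+\frac{|y|^2-|\lambda|^2}{2\rho}.$$

Maxima are taken componentwise. We study

$$\dot\theta_{iu}=-4\gamma(t)\,\pi_i(\theta)\,\theta_{iu}\,A^{c+y\cdot\beta}_\theta(i,u),\tag{3}$$

$$\dot\lambda=\frac{y-\lambda}{\rho}=\max\{B(\theta),-\lambda/\rho\},\tag{4}$$

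from an interior policy and $\lambda(0)\ge0$. Since $\lambda$ grows at most linearly, solutions exist for all time and remain interior. The factor

$$\gamma(t)=\gamma_0(1+t)^r,\qquad \gamma_0>0,\ r\ge0,$$

is the ratio of the policy step size to the multiplier step size.

Suppose that state $i$ has two actions, and write $\theta_i=\theta_{i1}=\sin^2\alpha_i$. By (2), equation (3) is then $\dot\alpha_i=-\gamma\,\partial\mathcal L_\rho/\partial\alpha_i$. Thus for $\gamma\equiv1$, system (3), (4) is the small step limit of the primal dual recursion in [1, Sec. 3.1]. (We take the sign of $-\lambda/\rho$ from that recursion.)

With more actions, (3) is the gradient flow of $(\sqrt{\theta_{iu}})_u$ on the unit sphere, as in [5]. The nested angles of [1] then give a different flow, which has spurious local minima even without constraints. For example, one state with action costs $(1,2,0)$ has $C=\cos^2\alpha_1+2\sin^2\alpha_1\cos^2\alpha_2$. This is locally minimal at $\alpha_1=0$, $0<\alpha_2<\pi/4$.

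Our counterexample also covers other coordinates. Call a two action parameterization *admissible* if its gradient flow is

$$\dot\theta_i=-\gamma\, g(\theta_i)\,(\partial_iC+y\cdot\partial_iB),$$

where $\partial_i=\partial/\partial\theta_i$, the function $g$ is positive and $C^1$ on $(0,1)$, and $\int d\theta/g$ diverges at both ends. Spherical coordinates have $g=4\theta(1-\theta)$. Softmax has $g=2\theta^2(1-\theta)^2$. In the variables $x_i=\int_{1/2}^{\theta_i}d\theta/g$, the flow is

$$\dot x_i=-\gamma(t)\,(\partial_iC+y\cdot\partial_iB),\qquad \theta_i=\sigma(x_i),\tag{5}$$

where $\sigma$ is an increasing bijection from $\mathbb R$ onto $(0,1)$.

### 2.3 Discussion of Related Results

Damping a multiplier ODE by a quadratic penalty appears in Platt and Barr [6]. It corresponds to the proportional term in the controllers of Stooke, Achiam and Abbeel [7].

Global guarantees for constrained MDPs are known for other algorithms. Ding et al. [8] prove convergence of averages for a primal dual natural gradient method. Regularization or optimism gives convergence of the last iterate [9, 10]. Lu et al. [11] obtain last iterate guarantees for an augmented Lagrangian method that approximately solves a policy subproblem between multiplier updates. The two time scale analyses [12, 13] keep the parameters bounded. We know of no earlier global result for (3), (4).

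The closest negative examples are the oscillations of the plain Lagrangian method discussed in [9, 10], where averaging is still effective. Baelde [14] studies resonance driven by a changing environment, whereas our MDP is time invariant. Spurious cycles are known for general nonconvex games [15]. For games with hidden convexity, [16] proves stability when each hidden coordinate has its own parameters. State-action frequencies lack that structure. To our knowledge, divergence for every penalty on a fixed, strictly feasible MDP is new.

Several ideas in the proofs have precedents. Li et al. [17] use the slow recovery of suppressed actions to prove lower bounds for unconstrained softmax policy gradient. Cycles of growing duration with nonconvergent averages are familiar in game dynamics [18]. The Lyapunov function of Sec. 4 is in the spirit of exact augmented Lagrangians [19]. Lemma 3 adapts an asymptotic convergence argument from [20].

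## 3 Divergence with Two Constraints

### 3.1 The Example

Fix $r\ge0$, put $k=1+r$, and let $\varepsilon>0$ be small. The states are $0,1,2,3$. States $1,2,3$ have actions $0$ and $1$, and state $0$ has one action.

From every state, the chain moves to state $1$ with probability $1/2$. Otherwise it moves as follows.

- From state $1$, it goes to state $2$ with probability $\varepsilon$ under action $0$, and with probability $1$ under action $1$.
- From state $2$, it goes to state $3$ with probability $1/2$ under action $0$, and with probability $1$ under action $1$.
- In all remaining cases it goes to state $0$.

Every policy $\theta=(\theta_1,\theta_2,\theta_3)$ gives an irreducible, aperiodic chain, with

$$\pi_1=\frac12,\quad \pi_2=\frac p4,\quad \pi_3=\frac{pq}8,\qquad\text{where }p=\varepsilon+(1-\varepsilon)\theta_1,\quad q=\frac{1+\theta_2}2.$$

Define the vectors

$$b=(2,-1),\qquad d=(8,31),\qquad e=k(-10,10),\qquad f=k(-300,100),$$

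and the constraint functions

$$\beta(i,u)=b+4\big[d+(1-u)(e+f/2)\big]\mathbf 1_{\{i=2\}}+8(1-u)f\,\mathbf 1_{\{i=3\}}.$$

Then

$$B=b+pG,\qquad G=d+(1-\theta_2)(e+f/2)+q(1-\theta_3)f.\tag{6}$$

The problem is strictly feasible. Indeed, $p=1/(140k)$, $\theta_2=1$ and $\theta_3=0$ give $B_1\le2-292/140<0$ and $B_2\le-1+131/140<0$.

We also single out the cost

$$c^\circ(i,u)=-\beta_1(i,u)-\beta_2(i,u)+\mathbf 1_{\{(i,u)=(2,0)\}}.$$

Say that a solution *diverges* if $\theta(t)$ has no limit and

$$\limsup_{t\to\infty}\frac{\lambda_1(t)}t\ge1,\qquad \limsup_{t\to\infty}\frac1t\int_0^tB_1(\theta(s))\,ds\ge1.\tag{7}$$

**Theorem 1.** *For each $r\ge0$ there is $\varepsilon_0>0$, depending only on $r$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and consider (4), (5) on the above MDP. Take any $\rho>0$, any $\gamma_0>0$, any admissible parameterization and any $\lambda(0)\ge0$.*

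*(a) For every cost $c$, there is a nonempty open set of interior initial policies from which the solution diverges.*

*(b) If $r=0$, then from every interior initial policy the solution with cost $Rc^\circ$ diverges for all sufficiently large $R$.*

**Remarks.**

1. The optimum need not be degenerate. For $c^\circ$ we have $C+B_1+B_2=p(1-\theta_2)/4$. Hence the unique optimal policy has $\theta_2=1$ and $B=0$, which gives $p=1/101$ and $1-\theta_3=7/(10k)$. Its multipliers are $(1,1)$. The vectors $\partial_1B\propto(-2,1)$ and $\partial_3B\propto(3,-1)$ are independent there. In spherical coordinates, the tangent space to the constraints is the $\alpha_2$ direction, along which the Lagrangian $\frac p4\cos^2\alpha_2$ has positive second derivative. So the regularity and second order conditions used in [1] hold at this point.

2. The open set in (a) depends on $\rho$ and the other choices, and lies near the pure policy $(0,1,1)$. The threshold for $R$ in (b) also depends on these choices. Thus there is no conflict with local convergence.

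3. The stochastic analysis in [1, Sec. 6] keeps the angles at distance $\mu$ from the boundary, and [1] regards this truncation as immaterial for small $\mu$. On any finite horizon, the truncated ODE agrees with ours once $\mu$ is small, and the deterministic recursion approaches ours as its step size tends to zero. So no bound on the multipliers can be uniform in these parameters. We do not claim divergence for a fixed $\mu$ or a fixed step size.

The divergent solutions pass repeatedly near five policies or groups of policies. Action $1$ in state $1$ opens a gate to states $2$ and $3$.

| Policy | Behavior |
|---|---|
| $(1,0,0)$ | $\lambda_1$ falls to zero and $\lambda_2$ grows. |
| $(1,1,0)$ | State $3$ learns twice as fast as before, so it switches before the gate closes. |
| $(1,1,1)$ | States $2$ and $3$ acquire a strong preference for action $1$. |
| $(0,1,1)$ | That preference is unlearned at a rate of order $\varepsilon$, while $\lambda_1$ grows. |
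| $\theta_1\approx0$, $\theta_2\theta_3\approx0$ | The gate reopens, with a much larger $\lambda_1$. |

### 3.2 Capture and Release Times

In this section, constants $K$, implied constants and smallness thresholds depend only on $r$, unless stated otherwise. Put $D=\rho+\|c\|_\infty$. We have $|y-\lambda|=O(\rho)$ and $\partial_1C=O(\|c\|_\infty)$. The formulas for $\pi$ show that $\partial_2C$ and $\partial_3C$ are $O(p\|c\|_\infty)$. Hence (5) and (6) give

$$
\begin{aligned}
\dot x_1&=-\gamma\,[(1-\varepsilon)\lambda\cdot G+O(D)],\\
\dot x_2&=\gamma\,p\,[\lambda\cdot(e+\theta_3f/2)+O(D)],\\
\dot x_3&=\gamma\,pq\,[\lambda\cdot f+O(D)].
\end{aligned}\tag{8}
$$

Choose $X>0$ with $\sigma(-X)\le\varepsilon$ and $\sigma(X)\ge1-\varepsilon$. From (6),

$$
\begin{aligned}
G&=d+O(\varepsilon)&&\text{if }\min(x_2,x_3)\ge X,\\
G_1&\le8-160k+O(\varepsilon)&&\text{if }\min(x_2,x_3)\le-X.
\end{aligned}\tag{9}
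$$

Call the gate *closed* when $x_1\le-X$. In that case, for small $\varepsilon$,

$$\varepsilon\le p\le2\varepsilon,\qquad \tfrac32\le B_1=\dot\lambda_1\le3,\qquad B_2\le-\tfrac12.\tag{10}$$

While the gate is closed, $\lambda_2$ is nonincreasing, and $\dot\lambda_2\le-1/2$ as long as $\lambda_2\ge\rho$.

Let $\xi,\kappa\in(0,1)$ be parameters. At a time $t$, write $\Lambda=\lambda_1(t)$ and $Y=\gamma(t)\Lambda^2$, and suppose that

$$D\le\xi\Lambda,\qquad X\le\varepsilon\gamma_0\Lambda^2,\qquad 11\|\lambda(0)\|_\infty\le\Lambda,\qquad \lambda_2(t)\le\rho.\tag{11}$$

Such a time $t$ is

- a *capture time* if $x_1\le-X$ and $\kappa Y\le x_2,x_3\le Y/\kappa$;
- a *release time* if $x_1=-X$, $\min(x_2,x_3)\le-X$ and $|x_2|,|x_3|\le\xi Y$.

The first three conditions in (11) persist when $\Lambda$ increases. Since $B_1\le10$ for every policy, (11) also implies

$$t\ge\Lambda/11.\tag{12}$$

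### 3.3 From Release to Capture

**Lemma 1.** *There are constants $T,\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$ and all sufficiently small $\xi$ and $\varepsilon$. If $t_0$ is a release time and $\Lambda=\lambda_1(t_0)$, then $t_0+T\Lambda$ is a capture time and $\lambda_1(t_0+T\Lambda)\ge\Lambda$. Moreover, $B_2\ge1$ at some intermediate time.*

**Proof.** Take any sequence of solutions and release times with $\xi,\varepsilon\to0$. The data $\rho,c,\gamma_0,\sigma,\lambda(0)$ may vary along it. It suffices to prove the conclusion along a subsequence, with $T$ and $\kappa_0$ independent of the sequence.

Set $t=t_0+\Lambda s$ and

$$\ell(s)=\frac{\lambda(t)}\Lambda,\qquad z(s)=\frac{x(t)}{\gamma(t_0)\Lambda^2},\qquad \omega(s)=\frac{\gamma(t)}{\gamma(t_0)}=(1+\nu s)^r.$$

By (12), $\nu=\Lambda/(1+t_0)\in[0,11]$. By (4) and (8), $(\ell,z)$ is uniformly Lipschitz on bounded intervals. Pass to a subsequence along which $\nu$ converges and $(\ell,z)$ converges locally uniformly. We keep the same letters for the limit. It starts at $\ell(0)=(1,0)$, $z(0)=0$.

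By (11), $\theta_i\to\mathbf 1_{\{z_i>0\}}$ locally uniformly wherever $z_i\ne0$. The limit equations are

$$z_1'=-\omega\,\ell\cdot G,\qquad z_2'=\omega\theta_1\,\ell\cdot(e+\theta_3f/2),\qquad z_3'=\omega\theta_1q\,\ell\cdot f.\tag{13}$$

The equation for $z_i$ does not involve $\theta_i$. It therefore holds whenever the other two coordinates are nonzero, including when $z_i$ crosses zero. Between crossings $B$ is constant, and $\ell_l$ moves at rate $B_l$, except that it stops at zero if $B_l<0$.

*The start.* While $\ell$ is close to $(1,0)$, both $x_2$ and $x_3$ decrease, by (8). So $\min(x_2,x_3)\le-X$ persists on an initial $s$ interval of fixed length. On a short such interval, (8) and (9) make $z_1$ strictly increasing. Hence $\theta_1\to1$ there, and $z_2,z_3$ are strictly decreasing. The limit therefore starts at the policy $(1,0,0)$.

Write $I(s)=\int_0^s\omega\ell$.

*Phase $(1,0,0)$.* Here $B=(10-310k,\ 30+110k)$ and

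$$z_1=-I\cdot(d+e+f),\qquad z_2=I\cdot e=10k(I_2-I_1),\qquad z_3=50k(I_2-3I_1).$$

The coordinate $\ell_1$ reaches zero at $s_1=1/(310k-10)\le1/(300k)$. On $(0,s_1]$ we have $1\le\omega\le\exp(11/300)<2$. Consequently

$$I_2(s)\le140ks^2<s/2\le I_1(s).$$

We will also use

$$-I\cdot(d+f)=(300k-8)I_1-(100k+31)I_2\ge30I_1\qquad\text{if }I_2\le2I_1.\tag{14}$$

It follows that $z_1>0$ and $z_3<0$ as long as $I_2\le I_1$. After $s_1$, the integral $I_1$ equals a constant $J>0$, and $I_2$ increases without bound during this phase. The phase ends at $I_2=J$, when $z_2$ crosses zero with positive derivative.

*Phase $(1,1,0)$.* Now $B=(10-300k,\ 30+100k)$. So $\ell_1$ stays at zero, and $\ell_2$ and $z_2$ increase. Since $I\cdot e=0$ at the start of this phase,

$$z_1=-I\cdot(d+f),\qquad z_3=-100kJ+100k(I_2-J).$$

Thus $z_3$ crosses zero, with positive derivative, at $I_2=2J$. Until then $z_1\ge30J$, by (14).

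*Phase $(1,1,1)$.* Now $B=(10,30)$, so $\ell_2-3\ell_1$ keeps its positive initial value. Hence $\ell\cdot f>0$ and $\ell\cdot e>0$, and $z_2,z_3$ increase. The derivative $z_1'=-\omega\,\ell\cdot d$ is negative and bounded away from zero. So $z_1$ crosses zero after a positive, finite time, and then $z_2,z_3>0$.

*Phase $(0,1,1)$.* Now $B=(2,-1)$. The coordinates $z_2,z_3$ are constant and $z_1$ decreases, so in the limit this phase never ends. The coordinate $\ell_2$ reaches zero, and $\ell_1\to\infty$.

The limit is thus determined by $\nu$. All crossings are transversal, so it depends continuously on $\nu\in[0,11]$. By compactness there are $T$ and $\kappa_0$ such that, for every $\nu$:

- $z_1<0$ and $\ell_2=0$ on $[T-1,T]$;
- $\ell_1(T)>1$;
- $\kappa_0<z_i(T)/(\omega(T)\ell_1(T)^2)<1/\kappa_0$ for $i=2,3$.

Far enough along the subsequence, the strict inequalities hold before the limit, and the gate is closed on $[T-1,T]$. At $s=T-1$ we have $\lambda_2=o(\Lambda)$, so (10) gives $\lambda_2\le\rho$ at $s=T$. This is therefore a capture time. Finally, $B_2\to30$ during phase $(1,1,1)$. $\square$

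### 3.4 From Capture to Release

**Lemma 2.** *Let $\xi$ be sufficiently small, and let $\kappa\in(0,1)$ and $M\ge2$. If $\varepsilon$ is sufficiently small in terms of $r,\xi,\kappa,M$, then every capture time $t_1$ is followed by a release time $t_2$. The gate is closed on $[t_1,t_2]$, and $\lambda_1(t_2)\ge M\lambda_1(t_1)$.*

**Proof.** Put $\Lambda=\lambda_1(t_1)$ and $Y=\gamma(t_1)\Lambda^2$, and use the clock $N(t)=\int_{t_1}^t\gamma\lambda_1$. While the gate is closed, $\lambda_1\ge\Lambda$ and $\lambda_2\le D\le\xi\Lambda$. Equations (8) and (10) then give

$$-K\varepsilon\le\frac{dx_2}{dN},\ \frac{dx_3}{dN}\le-\varepsilon,\qquad \frac{dx_1}{dN}=-(1-\varepsilon)G_1+O(\xi)\le K.\tag{15}$$

Let $m=\min(x_2,x_3)$. There are three stages.

First, while $m\ge X$, (9) gives $dx_1/dN\le-1$. Since $X\le\varepsilon Y\le\kappa Y/2$, this stage lasts for a clock time

$$N_1\ge\frac{\kappa Y}{2K\varepsilon}.\tag{16}$$

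At its end, $x_1\le-X-N_1$.

Second, $m$ passes from $X$ to $-X$ in clock time at most $2X/\varepsilon\le2Y$. Meanwhile $x_1$ rises by at most $2KY$. For small $\varepsilon$ this is less than $N_1$, so the gate stays closed.

Third, once $m\le-X$, (9) gives $dx_1/dN\ge1$. So $x_1$ returns to $-X$ at a finite time $t_2$.

Write $\Lambda'=\lambda_1(t_2)$ and $N=N(t_2)\ge N_1$. Since $\dot\lambda_1\ge3/2$ and $\gamma$ is nondecreasing, $N\le\gamma(t_2)\Lambda'^2$. For $i=2,3$, (15) and (16) give

$$|x_i(t_2)|\le\frac Y\kappa+K\varepsilon N\le\Big(\frac{2K}{\kappa^2}+K\Big)\varepsilon N\le\xi\gamma(t_2)\Lambda'^2$$

when $\varepsilon$ is small. Hence $t_2$ is a release time.

Suppose that $\Lambda'<M\Lambda$. By (10) and (12), $t_2-t_1\le M\Lambda\le11Mt_1$. Then $N\le(1+11M)^rM^2Y$, which contradicts (16) for small $\varepsilon$. $\square$

### 3.5 Proof of Theorem 1

Take $T,\kappa_0$ from Lemma 1, and fix $\xi$ small enough for both lemmas and for Step 2 below. Next fix $\kappa\le\min\{\kappa_0,4^{-r}/3\}$. If $r=0$, also require $\kappa\le\kappa_1$, where $\kappa_1$ is the constant from the Appendix, which depends only on $\xi$. Then fix $M$ large in terms of $T$ and $k$. Choose $\varepsilon_0$ last. All these choices depend only on $r$.

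*Step 1: one capture time implies divergence.* Apply the two lemmas alternately. We obtain release times $t_0<t_1<\cdots$ with $\Lambda_j=\lambda_1(t_j)$, and capture times $t_j'=t_j+T\Lambda_j$, such that

$$\Lambda_{j+1}\ge M\lambda_1(t_j')\ge M\Lambda_j.$$

By (10), $\Lambda_{j+1}/6\le t_{j+1}-t_j'\le\Lambda_{j+1}$. Summing a geometric series gives $t_j'\le t_0+2(T+1)\Lambda_j$. Therefore

$$\limsup_{j\to\infty}\frac{t_j'}{t_{j+1}}\le\frac{12(T+1)}M.$$

We have $B_1\ge3/2$ on $[t_j',t_{j+1}]$, and $B_1\ge-310k$ always. For large $M$, the average of $B_1$ over $[0,t_{j+1}]$ thus exceeds $1$ for all large $j$. Since $\dot\lambda_1\ge B_1$, both parts of (7) follow. The policy has no limit, because $B_2\ge1$ and $B_2\le-1/2$ both occur in every cycle.

*Step 2: proof of (a).* Choose $\Lambda$ satisfying the first three conditions of (11), and put $\bar Y=\gamma(\Lambda)\Lambda^2$. Consider the open set

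$$x_1(0)<-2\bar Y,\qquad \bar Y<x_2(0),\,x_3(0)<2\bar Y.$$

Follow the solution as long as $\lambda_1\le\Lambda$, the gate is closed and $x_2,x_3\ge X$. By (10) this lasts at most $\Lambda$ time units.

During this time $\lambda\cdot G\ge0$, by (9). Hence (8) shows that $x_1$ rises by at most $O(\xi\bar Y)\le\bar Y$, and that $x_2,x_3$ move by $O(\varepsilon\bar Y)$. So $x_1<-\bar Y$ and $x_2,x_3\in[\bar Y/2,3\bar Y]$ throughout. Since $X\le\varepsilon\bar Y$, the interval ends at a time $t$ with $\lambda_1(t)=\Lambda$.

By (10), $\Lambda/4\le t\le\Lambda$ and $\lambda_2(t)\le\rho$. Also $4^{-r}\bar Y\le\gamma(t)\Lambda^2\le\bar Y$. Thus $t$ is a capture time, and Step 1 applies.

For (b), the Appendix produces a capture time. $\square$

## 4 Global Convergence with One Constraint

We now show that the second constraint is essential.

**Theorem 2.** *Consider an irreducible, strictly feasible MDP with $L=1$, and assume that $B(v)\ne0$ for every pure policy $v$. Let $\gamma\equiv\gamma_0$. There is $\rho_0$, depending only on the MDP (including $c$ and $\beta$) and on $\gamma_0$, such that the following holds for $\rho\ge\rho_0$. For every solution of (3), (4) with interior $\theta(0)$ and $\lambda(0)\ge0$, the multiplier converges and every limit point of $\theta(t)$ solves (1).*

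**Remark.** The assumption on pure policies excludes only finitely many values of the constraint level. The optimum need not be unique, and no second order condition is required.

Rescale time so that $\gamma=1$ and $\dot\lambda=\eta(y-\lambda)/\rho$, where $\eta=1/\gamma_0$. In this section, constants depend only on the MDP. Define

$$\Gamma(\theta,\varphi)^2=4\sum_{i,u}\pi_i(\theta)^2\theta_{iu}A^\varphi_\theta(i,u)^2,$$

and write $\Gamma=\Gamma(\theta,c+y\beta)$ along a solution. By (2) and (3),

$$|\dot\theta|\le K\Gamma,\qquad \frac d{dt}\mathcal L_\rho=-\Gamma^2+\frac\eta{\rho^2}(y-\lambda)^2.\tag{17}$$

### 4.1 Two Lemmas

The first lemma excludes convergence to a suboptimal stationary point.

**Lemma 3.** *Let $\theta(s)$, $s\ge0$, be an interior solution of $\theta_{iu}'=-4\pi_i\theta_{iu}A^{\varphi_s}_\theta(i,u)$, where $\varphi_s$ is continuous and tends to $\varphi$. If $\int_0^\infty\Gamma(\theta(s),\varphi_s)^2ds<\infty$, then $\Phi(\theta(s))\to\min\Phi$.*

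**Proof.** The path $\theta$ is Lipschitz. So $\Gamma(\theta(s),\varphi)$ is uniformly continuous, and it differs from $\Gamma(\theta(s),\varphi_s)$ by $o(1)$. The integral condition forces it to tend to zero.

At a limit point $\bar\theta$, every action in the support therefore has zero advantage. The average cost and relative values of $\bar\theta$ then solve the Poisson equation of any pure policy $v$ in that support. Hence $A^\varphi_{\bar\theta}=A^\varphi_v$.

The limit set is connected and there are finitely many pure policies. So $A^\varphi_{\theta(s)}$ converges to a single array $A^\varphi_v$. If some entry $A^\varphi_v(i,u)$ were negative, then $\theta_{iu}>0$ would eventually grow exponentially, which is impossible. Thus $A_v^\varphi\ge0$, and (2) gives the claim. $\square$

The second lemma constructs a multiplier estimate that depends only on the policy. Its error is of first order in $\Gamma$, but its time derivative is of second order. Put $b_0=\frac13\min_v|B(v)|>0$, the minimum being over pure policies.

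**Lemma 4.** *There are a smooth function $m(\theta)$, a finite set $\mathcal M\subset\mathbb R$ and constants $K,K_0$, all independent of $\rho$, with the following properties along solutions.*

*(i) If $B\le b_0$ and $\lambda\le\rho b_0/2$, then*

$$|y-m|\le K\Gamma,\qquad \operatorname{dist}(y,\mathcal M)\le K\Gamma,\qquad |\dot m|\le K\Gamma^2.$$

*(ii) If $|B|\le b_0$ and $y\ge K_0$, then $\dot B\le-1$.*

**Proof.** Fix a small $\delta>0$. Call a pure policy $v$ *visible* at $\theta$ if $\theta_{i,v(i)}>\delta$ for all $i$. The stationary probabilities are uniformly bounded below. So (2) gives, for visible $v$ and any $\varphi$,

$$|\Phi(v)-\Phi(\theta)|\le\max_i|A^\varphi_\theta(i,v(i))|\le K\,\Gamma(\theta,\varphi).\tag{18}$$

Suppose that $|B(\theta)|\le b_0$. Delete the actions of probability at most $\delta$ and renormalize. For small $\delta$, this changes $B$ by at most $b_0$. In the MDP restricted to the remaining actions, the minimum and maximum of $B$ are attained at pure policies $v_-$ and $v_+$. These are visible, and they satisfy $B(v_-)\le2b_0$ and $B(v_+)\ge-2b_0$. By the definition of $b_0$,

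$$B(v_-)\le-3b_0,\qquad B(v_+)\ge3b_0.\tag{19}$$

Apply (18) to $v_+$ and $\varphi=\beta$. It gives $\Gamma(\theta,\beta)\ge2b_0/K$. By (2) and (3), $\dot B\le K-y\,\Gamma(\theta,\beta)^2$. This proves (ii).

For each pair $j=(v_-,v_+)$ of pure policies satisfying (19), let $U_j$ be the open set where both are visible. Put

$$m_j=\frac{C(v_-)-C(v_+)}{B(v_+)-B(v_-)}.$$

On $U_j$, apply (18) with $\varphi=c+y\beta$ to both policies and subtract. The result is

$$|y-m_j|\le K\Gamma.\tag{20}$$

Add the set $U_0=\{B<-b_0/2\}$, with $m_0=0$. On $U_0$ we have $y=0$ whenever $\lambda\le\rho b_0/2$, so (20) holds there too.

These finitely many sets cover the compact set $\{B\le b_0\}$. Take a subordinate smooth partition of unity $(\chi_j)$ on a neighborhood of that set. Define $m=\sum_j\chi_jm_j$ and $\mathcal M=\{m_j\}$. The first two bounds in (i) follow from (20). Since $\sum_j\nabla\chi_j=0$,

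$$\dot m=\sum_j(m_j-y)\,\nabla\chi_j\cdot\dot\theta.$$

Only indices with $\theta\in U_j$ contribute, so (17) and (20) give the third bound. $\square$

### 4.2 Proof of Theorem 2

*Step 1: a Lyapunov function.* Let $W=\mathcal L_\rho+(\lambda-m)^2/\rho$. By (17),

$$\dot W=-\Gamma^2+\frac\eta{\rho^2}\big[(y-m)^2-(\lambda-m)^2\big]-\frac2\rho(\lambda-m)\dot m.$$

Choose a small constant $b_1\le b_0/2$, and let $\mathcal R=\{B\le b_1,\ 0\le\lambda\le\rho b_1\}$. On $\mathcal R$ we have $|\lambda-m|/\rho\le b_1+K/\rho$. For small $b_1$ and large $\rho$, Lemma 4(i) therefore gives

$$\dot W\le-\frac12\Gamma^2-\frac\eta{\rho^2}(\lambda-m)^2\qquad\text{on }\mathcal R.\tag{21}$$

Also, $W=(y^2+\lambda^2)/(2\rho)+O(1)$ on $\mathcal R$, uniformly for $\rho\ge1$. Where $B=b_1$ or $\lambda=\rho b_1$, this is at least $\rho b_1^2/2-O(1)$. On the set

$$\mathcal R_0=\{B\le b_1/2,\ 0\le\lambda\le K_0+1\},$$

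it is at most $\rho b_1^2/8+O(1)$. So for large $\rho$, a solution that meets $\mathcal R_0$ stays in $\mathcal R$ forever. Fix $\rho_0$ so that this holds, and so that $\rho_0b_1/2\ge K_0$ and $\rho_0b_0\ge1$.

*Step 2: every solution reaches $\{B\le b_1/2\}$.* Suppose not. Then $\dot\lambda=\eta B\ge\eta b_1/2$, so $\lambda\to\infty$, and $y=\lambda+\rho B\ge\lambda$. In this case $\mathcal L_\rho=C+\lambda B+\rho B^2/2$, and (17) gives

$$\frac d{dt}\frac{\mathcal L_\rho}\lambda=-\frac{\Gamma^2}\lambda-\frac{\dot\lambda}{\lambda^2}\Big(C+\frac\rho2B^2\Big).$$

On $[1,\infty)$ the ratio $\mathcal L_\rho/\lambda$ is bounded and the last term is integrable. Hence $\int_1^\infty\Gamma^2/y\,dt<\infty$.

In the clock $s=\int_1^ty$, the policy satisfies the hypotheses of Lemma 3 with $\varphi_s=\beta+c/y\to\beta$. So $B\to\min B<0$, a contradiction.

*Step 3: every solution reaches $\mathcal R_0$.* Where $B=b_1/2$ we have $y\ge K_0$. By Lemma 4(ii), the set $\{B\le b_1/2\}$ is forward invariant.

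Suppose that $\lambda>K_0+1$ at all times after entry into this set. Whenever $B\ge-1/\rho$, we then have $y\ge K_0$ and so $\dot B\le-1$. Thus eventually $B\le-1/\rho$ for good. But then $\dot\lambda\le-\eta/\rho$ forever, which is impossible.

*Step 4: convergence.* The solution eventually stays in the compact set $\mathcal R$. By (21), $\Gamma^2$ and $(\lambda-m)^2$ are integrable. They are Lipschitz in time, so they tend to zero.

Lemma 4(i) now gives $y-\lambda\to0$ and $\operatorname{dist}(y,\mathcal M)\to0$. Since $y$ is continuous and $\mathcal M$ is finite, $y$ and $\lambda$ converge to some $\lambda_\infty\ge0$. Lemma 3, with $\varphi=c+\lambda_\infty\beta$, yields

$$C+\lambda_\infty B\longrightarrow\min_\theta\,(C+\lambda_\infty B)\le C^*.$$

Moreover, $\max\{B,-\lambda/\rho\}=(y-\lambda)/\rho\to0$. Hence $\limsup B\le0$ and $\lambda_\infty B\to0$. Every limit point is therefore feasible and has cost at most $C^*$. $\square$

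## 5 Perspective. The Role of the Visit Frequencies

The instability in Theorem 1 disappears if the factor $\pi_i(\theta)$ is removed from (3), which gives the natural gradient flow. The following comparison uses the standard relative entropy potential of [8, 20].

**Proposition 1.** *Consider a feasible, irreducible MDP with any number of constraints, and any $\rho>0$. Replace (3) by $\dot\theta_{iu}=-\theta_{iu}A^{c+y\cdot\beta}_\theta(i,u)$. From every interior start, $\lambda$ is bounded and every limit point of $\theta(t)$ solves (1).*

**Proof.** Let $\theta^*$ be optimal. Linear programming duality gives $\lambda^*\ge0$ with $C+\lambda^*\cdot B\ge C^*$ for all policies. Put $w=(y-\lambda)/\rho$, so that $w\ge B$ and $y\cdot w=y\cdot B$. Define

$$V=\sum_{i,u}\pi_i(\theta^*)\theta^*_{iu}\log\frac{\theta^*_{iu}}{\theta_{iu}}+\frac12|\lambda-\lambda^*|^2.$$

By (2) and $y\cdot B(\theta^*)\le0$,

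$$\dot V\le C^*-C-y\cdot w+(\lambda-\lambda^*)\cdot w=-(C+\lambda^*\cdot w-C^*)-\rho|w|^2.$$

Both subtracted terms are nonnegative, so $\lambda$ is bounded. Both are then integrable and Lipschitz, and so tend to zero. Hence $C\to C^*$ and $\limsup B_l\le0$ for each $l$. $\square$

## 6 Conclusions and Extensions

For the unprojected primal dual ODE, under the assumptions of Theorem 2, a large penalty turns the local convergence of [1] into global convergence when there is one constraint. With two constraints, no penalty guarantees even bounded multipliers or feasibility on average. Softmax coordinates and polynomial time scale separation do not restore such a guarantee. Dividing the gradient in each state by its visit frequency does.

Two questions remain. Our example does not settle the long run behavior when the angles or the multipliers are projected onto a fixed compact set. It also uses exact gradients, and the effect of estimation noise at a fixed step size needs a separate analysis.

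## Appendix: Proof of Theorem 1(b)

Here $r=0$, $k=1$ and $c=Rc^\circ$. Fix $\varepsilon,\rho,\gamma_0,\sigma$ and the initial point. Rescale by

$$t=Rs,\qquad \ell=\lambda/R,\qquad z=x/(\gamma_0R^2),$$

and let $R\to\infty$. As in Lemma 1, subsequences converge locally uniformly, and $\theta_i\to\mathbf 1_{\{z_i>0\}}$ wherever the limit has $z_i\ne0$. Now $\ell(0)=0$ and $z(0)=0$. With $w=\ell-(1,1)$, equation (5) becomes, up to errors $O(\rho/R)$,

$$
\begin{aligned}
z_1'&=-(1-\varepsilon)\big[w\cdot G+(1-\theta_2)/4\big],\\
z_2'&=p\,\big[w\cdot(e+\theta_3f/2)+1/4\big],\\
z_3'&=pq\,w\cdot f.
\end{aligned}
$$

At $s=0$ we have $w\cdot e=0$, $w\cdot f=200$ and $w\cdot d=-39$. Since $p\ge\varepsilon$, both $z_2$ and $z_3$ become positive at once. Then $G=d$, and $z_1$ becomes positive too.

The limit thus starts at the policy $(1,1,1)$, with $\ell=s(10,30)$. In this phase $w\cdot f=200$ and $w\cdot e=200s$, so $z_2$ and $z_3$ increase. Also

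$$z_1=(1-\varepsilon)(39s-505s^2).$$

So $z_1$ crosses zero at $s_1=39/505$. At that time $z_2$ and $z_3$ are positive numbers independent of $\varepsilon$.

At the next policy, $(0,1,1)$, we have $B=b+\varepsilon d$, and hence $B_1+2B_2\ge0$. Thus $\ell_1+2\ell_2$ stays at least $70s_1$, and

$$\ell\cdot d\ge8(\ell_1+2\ell_2)\ge560s_1>39.$$

Therefore $z_1$ keeps decreasing.

Put $T'=\max\{10,\|c^\circ\|_\infty/\xi\}$. On $[s_1,T']$, the coordinates $z_2,z_3$ change by $O(\varepsilon T'^2)$. For small $\varepsilon$ they stay within a factor of two of their values at $s_1$, so this phase lasts beyond $T'$. Moreover, $\ell_2=0$ on $[T'-1,T']$ and $2T'\le\ell_1(T')\le10T'$. Hence there is $\kappa_1>0$, depending only on $\xi$, with

$$\kappa_1<z_i(T')/\ell_1(T')^2<1/\kappa_1,\qquad i=2,3.$$

Every subsequence has this same limit on $[0,T']$. For large $R$, at time $t=RT'$ we therefore have $D=\rho+R\|c^\circ\|_\infty\le\xi\lambda_1(t)$. The second and third conditions of (11) hold because $\lambda_1(t)\to\infty$. The fourth follows from (10), as at the end of the proof of Lemma 1. So $RT'$ is a capture time, and Step 1 of Sec. 3.5 completes the proof. $\square$
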